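# Exchanging Weak Constraints in ASP(Q): The Number of Costs Determines the Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brave reasoning over the optimal quantified answer sets of ASP(Q) programs with $n$ alternating quantifiers and global weak constraints is $\Delta^P_{n+1}$-complete. It is $\Theta^P_{n+1}$-complete when all weak constraints have one weight and one level. We determine how far the second result extends, for propositional programs without local weak constraints. The answer depends only on the number $D$ of distinct costs.

Given an integer $K\ge(1+\varepsilon)D$, the weak constraints of a program can be exchanged for those of *any* objective with at least $K$ costs. The exchange takes polynomial time, adds no quantifier, and preserves the optimal quantified answer sets. Hence, given $k$, a program with at most $2^k$ costs is decided with $k+2$ calls to a $\Sigma^P_n$ oracle, however large its weights are. Conversely, every objective with at least $2^{k+1}$ costs can encode every polynomial-time computation with $k$ such calls. These constructions are deterministic for $n\ge2$ and randomized for $n=1$.

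We derive a completeness result for every class of weights and levels with a constructible growth rate. For classes closed under repetition, it needs no randomness even when $n=1$. Unless the polynomial hierarchy collapses, no polynomial-time rewriting can pass to weights with fewer costs, and our upper bound is within one call of the optimum.

## 1 Introduction

Answer set programming (ASP) (Gelfond and Lifschitz 1991) expresses optimization by means of weak constraints, each carrying a weight and a priority level (Buccafurri et al. 2000). ASP with quantifiers, ASP(Q), extends ASP to the whole polynomial hierarchy (PH) (Amendola et al. 2019). Mazzotta et al. (2024) combined the two in the language ASP$^\omega$(Q), whose global weak constraints rank the quantified answer sets of a program.

Their main results on optimization concern *brave reasoning*, that is, deciding whether an atom belongs to some optimal quantified answer set. With $n$ alternating quantifiers and only global weak constraints, this task is $\Delta^P_{n+1}$-complete (their Theorem 5). With one level and equal weights, it is $\Theta^P_{n+1}$-complete (their Theorem 6).

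However, these are two extreme cases, and the proofs say little about other weights. The upper bounds use binary search on the value of the cost, so they depend on the magnitude of the weights. The $\Delta^P_{n+1}$-hardness proof needs a long list of weak constraints, each of which outweighs all the following ones together. Many lists of weights are large and yet contain no such sublist. The harmonic weights $1,\frac12,\dots,\frac1m$, scaled to integers, are an example.

In this paper, we show that the relevant quantity is the number of distinct costs, for propositional programs without local weak constraints. Our main result is an exchange theorem (Theorem 1). Given a bound that separates the two numbers of costs by a factor $1+\varepsilon$, any objective can replace any objective with fewer costs. This is done in polynomial time and with no new quantifier. The rewriting is deterministic for $n\geq 2$ and randomized for $n=1$. Its difficulty is that the two sets of costs may be exponentially large and irregular, and that the rewriting can list neither of them.

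The theorem is useful in both directions. Choosing powers of two as the target gives an upper bound that does not depend on the size of the weights (Theorem 3). Choosing them as the source gives a lower bound for every individual objective (Theorem 4). Together, the two bounds classify classes of weights by their growth rate (Theorem 5), with the results of Mazzotta et al. as the endpoints. Finally, we show that little room for improvement remains unless PH collapses (Theorem 6).

## 2 Quantified Answer Set Programming with Global Weak Constraints

*Programs.* All programs are propositional and normal. Choice rules are abbreviations, and weights are integers written in binary. We write $AS(P)$ for the answer sets of $P$, $at(P)$ for its atoms, $[H]$ for $\{0,\dots,H-1\}$, and $\log$ for $\log_2$.

A weak constraint has the form $\leftarrow_w B\ [w@l,T]$. The cost of an interpretation at level $l$ is the sum of $w$ over the distinct triples $(w,l,T)$ of the constraints whose bodies it satisfies. Its *cost* is the vector of these sums. Costs are compared lexicographically, highest level first, and smaller is better.

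An *$n$-program* is an expression
$$\Pi=\exists P_1\,\forall P_2\cdots\Box_nP_n:C:C^w .$$
Here the quantifiers alternate, the $P_i$ contain no weak constraints, $C$ is stratified with constraints, and $C^w$ is a set of weak constraints over $at(P_1)$. These are the programs of Theorems 5 and 6 of Mazzotta et al. (2024). Ordinary ASP with weak constraints is the case $n=1$, $C=\emptyset$.

*Semantics.* For $M\in AS(P)$, let $\mathit{fix}_P(M)$ contain the facts $M$ and the constraints $\leftarrow a$ for $a\in at(P)\setminus M$. The program $C$ is coherent if it has an answer set. An expression $\exists P\,\Gamma$ (resp. $\forall P\,\Gamma$) is coherent if, for some (resp. every) $M\in AS(P)$, adding $\mathit{fix}_P(M)$ to the first program of $\Gamma$ makes $\Gamma$ coherent.

The sets $M\in AS(P_1)$ that witness the coherence of $\Pi$ are its *quantified answer sets*. Those of least cost are *optimal*. We assume that no atom of a subprogram is a head in a later one. This loses no generality, since a later rule with an already fixed head acts as a constraint.

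We say that $\Pi'$ *simulates* $\Pi$ if the restrictions to $at(P_1)$ of the optimal quantified answer sets of $\Pi'$ are exactly the optimal quantified answer sets of $\Pi$.

*Complexity.* Coherence of $n$-programs is $\Sigma^P_n$-complete (Amendola et al. 2019). The classes $\Delta^P_{n+1}$ and $\Theta^P_{n+1}$ allow polynomial time with, respectively, polynomially and logarithmically many calls to a $\Sigma^P_n$ oracle.

A *$\Sigma_k$-description* of a set or relation of integers is a Boolean circuit with $k$ alternating blocks of quantified inputs, the first existential. Its free inputs encode the integers. Such descriptions are closed under conjunction, disjunction and existential quantification. A circuit can be evaluated by acyclic normal rules, with one fresh atom per gate.

## 3 Objectives and their costs

An *objective* is a pair $O=(Q,W)$, where $Q$ is a program without weak constraints and $W$ is a set of weak constraints over $at(Q)$. We denote by $D(O)$ the number of distinct costs of answer sets of $Q$. The objective of $\Pi$ is $(P_1,C^w)$, and $D(\Pi)$ is its number of costs.

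As usual, levels can be folded into weights. Let $l_0<l_1<\cdots$ be the levels of $W$, and let $Z$ exceed the sum of the absolute values of its weights. The *value* $val(M)$ is the sum over $i$ of $Z^i$ times the cost of $M$ at level $l_i$. Values are ordered exactly as costs are. The set $Val(O)=\{val(M)\mid M\in AS(Q)\}$ has $D(O)$ elements. It has a $\Sigma_1$-description computable in polynomial time, because answer set checking is polynomial.

A *profile* is a finite multiset $\pi=\{w_1@l_1,\dots,w_m@l_m\}$. A program *has profile $\pi$* if its weak constraints are $\leftarrow_w B_i\ [w_i@l_i,i]$ for $1\le i\le m$, with arbitrary bodies $B_i$. Taking freely chosen atoms as the bodies gives an objective $O_\pi$, and we write $D(\pi)=D(O_\pi)$. Thus $D(\pi)$ counts the subset sums of the folded weights, and $D(\Pi)\le D(\pi)$ whenever $\Pi$ has profile $\pi$.

We write $t\cdot\pi$ for $t$ copies of $\pi$. The *binary profile* $\beta_k=\{1@1,2@1,\dots,2^{k-1}@1\}$ has the values $[2^k]$.

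**Example 3.1 (Few different weights).** If $\pi$ uses at most $c$ different pairs $w@l$, then $D(\pi)\le(m+1)^c$, whatever the size of the weights.

**Example 3.2 (Few levels).** If all weights are 1 and there are $\ell$ levels, then $D(\pi)\le(m+1)^\ell$. With $N$ constraints on each level, $D(\pi)=(N+1)^\ell$.

**Example 3.3 (Harmonic weights).** Let $\pi$ have one level and the weights $m!/i$ for $1\le i\le m$. The weights lie within a factor $m$ of one another. Hence a sublist in which each weight exceeds the sum of the smaller ones has length $O(\log m)$.

Nevertheless, $\log D(\pi)$ is at least the number of primes up to $m$, because different sets of primes have different sums of reciprocals. To see this, clear denominators and reduce modulo a prime that lies in only one of the two sets.

## 4 Rewriting into a prescribed objective

In this section, we replace the objective of a program by a prescribed one. We first reduce this task to the construction of a certain relation between two sets of values. We then construct that relation in two ways.

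**Definition 1 (Bridge).** Let $A$ and $B$ be finite sets of integers. A relation $R$ is a *bridge* from $A$ to $B$ if
$$\rho(a)=\min\{b\in B\mid R(a,b)\}$$
is defined for every $a\in A$ and is strictly increasing on $A$.

Intuitively, $R(a,b)$ says that a solution of old value $a$ may be charged the new value $b$. The program never has to verify that $b$ is the least permitted charge, because optimization selects it.

A bridge from $A$ is also a bridge from every subset of $A$. If $R_1$ is a bridge from $A$ to $[H]$ and $R_2$ is a bridge from $[H]$ to $B$, then $\exists i\in[H]\,(R_1(a,i)\wedge R_2(i,b))$ is a bridge from $A$ to $B$. Its least-charge function is $\rho_2\circ\rho_1$.

*Installing a bridge.* Following Mazzotta et al. (2024), let $or(P,\mathit{bad})$ be obtained by adding $\mathord{\sim}\mathit{bad}$ to every rule body of $P$. Let $ch(\mathbf u)$ be a free choice over fresh atoms $\mathbf u$.

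**Definition 2 (Swap objectives).** Let $\Pi$ be an $n$-program and $O=(Q,W)$ an objective sharing no atom with it. Let $R$ have the description $\exists\mathbf u\forall\mathbf v\,\varphi$, where $\mathbf v$ is empty if $n=1$. Let $E$ be acyclic rules with fresh heads that compute the two values from the atoms of $P_1$ and $Q$, evaluate $\varphi$, and derive $\mathit{bad}$ exactly when $\varphi$ is false. The program $\mathit{swap}(\Pi,O,R)$ is obtained from $\Pi$ by replacing $C^w$ with $W$ and making the following changes.

- If $n=1$, add $Q\cup ch(\mathbf u)\cup E\cup\{\leftarrow \mathit{bad}\}$ to $P_1$.
- If $n\ge2$, add $Q\cup ch(\mathbf u)$ to $P_1$, and replace $P_2$ with $ch(\mathbf v)\cup E\cup or(P_2,\mathit{bad})$. Add $\leftarrow\mathit{bad}$ to $P_3$, or to $C$ if $n=2$.

**Lemma 1 (Correctness of $\mathit{swap}$).** *If $R$ is a bridge from $Val(P_1,C^w)$ to $Val(O)$, then $\mathit{swap}(\Pi,O,R)$ simulates $\Pi$.*

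*Proof.* We claim that $M\in AS(P_1)$ and $M'\in AS(Q)$ extend together to a quantified answer set of the new program if and only if $M$ is a quantified answer set of $\Pi$ and $R(val(M),val(M'))$ holds. For $n=1$, this follows from the splitting theorem (Lifschitz and Turner 1994).

For $n\ge2$, fix $M$, $M'$ and $\mathbf u$. By splitting, an answer set of the second subprogram consists of the fixed atoms, an assignment to $\mathbf v$, the atoms derived by $E$, and an answer set of what remains of $P_2$.

If some $\mathbf v$ falsifies $\varphi$, all rules of $P_2$ are switched off for that $\mathbf v$, so an answer set containing $\mathit{bad}$ exists. The next program is either existentially quantified or is $C$, and it rejects this answer set. If no $\mathbf v$ falsifies $\varphi$, then $\mathit{bad}$ is never derived and the new atoms do not affect the old rules. The rest of the program is then coherent exactly when $M$ is a quantified answer set of $\Pi$. This proves the claim.

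Consequently, the least new value among the extensions of a quantified answer set $M$ is $\rho(val(M))$. Since $\rho$ is strictly increasing, $M$ has an optimal extension if and only if it is optimal for $\Pi$. $\Box$

*Counting values approximately.* We use the hashing test of Sipser (1983), Stockmeyer (1985) and Goldwasser and Sipser (1986). We include a proof of the form that we need.

**Lemma 2 (Counting test).** *Given a $\Sigma_1$-description of $X\subseteq\{0,1\}^\ell$, an integer $s\ge1$ in binary, and an integer $1/\delta\ge2$ in unary, one can compute in polynomial time a $\Sigma_1$-description of a predicate $G(\eta)$ on strings such that:*

1. *if $|X|\ge s$, then $G(\eta)$ holds for every $\eta$;*
2. *if $|X|<(1-\delta)s$, then $G(\eta)$ holds for at most half of the strings $\eta$.*

*The description of $X$ may have free parameters, which become parameters of $G$.*

*Proof.* If $s=1$, let $G$ say that $X$ is nonempty. Otherwise put
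$$\lambda=1-\delta,\qquad p=32\delta^{-2}\lceil\log s\rceil,\qquad \mu=\lceil\log(2(\lambda s)^p)\rceil .$$
Then $\mu\ge1$, and $\lambda^{-p}\ge e^{\delta p}\ge(\delta p)^2/2\ge4(2+p\log s)\ge 4\mu$. Since $2^\mu<4(\lambda s)^p$, we obtain $\mu2^\mu<s^p$.

Let $Y=X^p$, and let $\eta$ encode $\mu$ linear maps $\{0,1\}^{\ell p}\to\{0,1\}^\mu$ over the two-element field. Let $G(\eta)$ say that some $y\in Y$ collides, under each of these maps, with some other element of $Y$.

Each map leaves at most $2^\mu$ elements without a collision. Hence $G$ always holds when $|Y|\ge s^p>\mu2^\mu$. If $|X|<\lambda s$, then $|Y|<2^{\mu-1}$, so a fixed $y$ collides under one random map with probability at most $1/2$. Thus $G$ holds with probability at most $|Y|2^{-\mu}\le1/2$. $\Box$

One such test distinguishes only polynomially many sizes, whereas a bridge must distinguish exponentially many values. We therefore chain several tests. For $a\in S$, let $rk_S(a)$ be the number of elements of $S$ below $a$.

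**Definition 3 (Rulers).** Let $0<\gamma<1$. A function $r:\{0,\dots,H\}\to\mathbb N$ with $r(0)=0$ is

- a *fine ruler* if $r(j+1)\le r(j)+1$ for all $j<H$, and $r(H)\ge\gamma H$;
- a *coarse ruler* if $r(j+1)\ge r(j)+1$ for all $j<H$, and $r(H)\le H/\gamma$.

Intuitively, both kinds approximate the identity. A fine ruler never skips a rank on the way up, and a coarse ruler never repeats one.

**Lemma 3 (Describing rulers).** *Let $S$ be given by a $\Sigma_1$-description, let $H\ge1$ be given in binary, and let $\gamma=1-\frac1{4q}$ with $q\ge1$ in unary. For each of the two kinds of ruler:*

*(a) a deterministic polynomial-time algorithm outputs, for some ruler $r$ of that kind, a $\Sigma_2$-description of a relation that agrees with "$r(j)>rk_S(a)$" for all $a\in S$ and $j\le H$;*

*(b) a randomized polynomial-time algorithm does the same, with exponentially small error probability, with a $\Sigma_1$-description and the relation "$r(j)\le rk_S(a)$".*

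*Proof.* After a shift, assume $S\subseteq[U]$. Let $h$ be the bit length of $H$, and put $\delta=1/(4qh)$ and $\lambda=1-\delta$. Then $\lambda^h\ge\gamma$. Put $V=U+2^{h+1}$, and let $S^+$ be $S$ together with all integers in $[U,V)$. For $0\le x,y\le V$, let $\#(x,y)$ be the number of elements of $S^+$ in $[x,y)$.

(Step sizes) For $0\le t<h$, define
$$s_t=1+\sum_{i<t}\lceil\lambda s_i\rceil\quad\text{(fine case)},\qquad s_t=\Big\lfloor\frac{1+\sum_{i<t}s_i}{\lambda}\Big\rfloor\quad\text{(coarse case)}.$$
In the fine case, $s_{t+1}=s_t+\lceil\lambda s_t\rceil$, so $(2\lambda)^t\le s_t\le2^t$. In the coarse case, put $T_t=1+\sum_{i<t}s_i$. Then $\lambda s_t>T_t-1$, so $\lceil\lambda s_t\rceil\ge T_t$. Also $T_{t+1}\le2T_t/\lambda$, so $s_t\le2^t/\lambda^{t+1}\le2^t/\gamma$. In both cases, $\sum_ts_t\le2^{h+1}$.

(Tests) We construct predicates $L_t(x,y)$ with three properties:

1. $L_t(x,y)$ is true if $\#(x,y)\ge s_t$;
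2. $L_t(x,y)$ is false if $\#(x,y)<\lambda s_t$;
3. $L_t(x,y)$ remains true when $x$ decreases or $y$ increases.

Let $G_t(x,y,\eta)$ be the test of Lemma 2 for the set $S^+\cap[x,y)$ and the threshold $s_t$. Below, $x'$ and $y'$ range over $\{0,\dots,V\}$.

For (a), let $L_t(x,y)$ say that $G_t(x',y',\eta)$ holds for all $x'\le x$, all $y'\ge y$ and all $\eta$. Properties 1–3 hold, and $\neg L_t$ has a $\Sigma_2$-description.

For (b), draw independent strings $\eta_1,\dots,\eta_\kappa$. Let $L_t(x,y)$ say that, for some $x'\ge x$ and $y'\le y$, all of $G_t(x',y',\eta_1),\dots,G_t(x',y',\eta_\kappa)$ hold. This has a $\Sigma_1$-description, and Properties 1 and 3 always hold. Property 2 fails somewhere with probability at most $h(V+1)^22^{-\kappa}$, which is exponentially small for a polynomial $\kappa$. Assume that it holds.

(Jumps) Let $J_t(x)$ be the least $y$ with $L_t(x,y)$, or $V$ if there is none. By Property 3, $J_t$ is nondecreasing. If $\#(x,V)\ge s_t$, then $L_t(x,J_t(x))$ holds and
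$$\lceil\lambda s_t\rceil\le\#(x,J_t(x))\le s_t. \tag{1}$$
Indeed, the lower bound is Property 2. For the upper bound, $\#(x,y)$ grows by at most one when $y$ does, and $L_t$ holds once it reaches $s_t$.

Write $j=2^{t_1}+\dots+2^{t_k}$ with $t_1>\dots>t_k$. Define
$$p_0=0,\qquad p_i=J_{t_i}(p_{i-1}),\qquad r(j)=\#(0,p_k).$$
Since $|S^+|\ge\sum_ts_t$, inequality (1) applies to each of these jumps.

Suppose that the binary expansion of $j<H$ ends in a zero followed by $t$ ones. Then $j$ and $j+1$ make the same jumps for their higher bits. From the common point so reached, $j$ jumps by $J_{t-1},\dots,J_0$, while $j+1$ jumps by $J_t$. Thus
$$\lceil\lambda s_t\rceil-\sum_{i<t}s_i\ \le\ r(j+1)-r(j)\ \le\ s_t-\sum_{i<t}\lceil\lambda s_i\rceil .$$
In the fine case, the right side is 1. Each jump $J_t$ passes at least $\lambda(2\lambda)^t\ge\gamma2^t$ elements, so $r(H)\ge\gamma H$. In the coarse case, the left side is at least 1. Each jump $J_t$ passes at most $2^t/\gamma$ elements, so $r(H)\le H/\gamma$. Hence $r$ is a ruler of the required kind.

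(Descriptions) For $a\in S$, we have $r(j)\le rk_S(a)$ if and only if $p_k\le a$.

For (b), guess $x_0=0$ and $x_1,\dots,x_k\in[0,V]$. Check that $x_k\le a$ and that $L_{t_i}(x_{i-1},x_i)$ holds for all $i$. If $p_k\le a$, the points $p_i$ pass this check. Conversely, any points that pass satisfy $p_i\le x_i$, by induction and the monotonicity of the jumps. So the check describes $p_k\le a$.

For (a), observe that $\neg L_t(x,y-1)$ is equivalent to $y\le J_t(x)$ when $1\le y\le V$. Guess $x_0=0$ and $x_1,\dots,x_k\in[1,V]$. Check that $x_k>a$ and that $\neg L_{t_i}(x_{i-1},x_i-1)$ holds for all $i$. If $p_k>a$, the points $p_i$ pass this check. Any points that pass satisfy $x_i\le p_i$, again by induction. So the check describes $p_k>a$. $\Box$

**Lemma 4 (Constructing bridges).** *Let $A$ and $B$ be given by $\Sigma_1$-descriptions, let $\varepsilon=1/q$ with $q$ in unary, and let $K$ be a given integer with $(1+\varepsilon)|A|\le K\le|B|$. A $\Sigma_2$-description of a bridge from $A$ to $B$ can be computed in deterministic polynomial time. A $\Sigma_1$-description can be computed in randomized polynomial time with exponentially small error probability.*

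*Proof.* We may assume $A\neq\emptyset$. Put $\gamma=1-\varepsilon/4$ and $H=\lfloor\gamma K\rfloor$. Since $\gamma^2(1+\varepsilon)\ge1$, we have $\gamma H>\gamma^2K-1\ge|A|-1$. Therefore every fine ruler $r$ and every coarse ruler $r'$ satisfy
$$r(H)\ge|A|,\qquad r'(H)\le K\le|B| .$$
It suffices to construct bridges $R_1$ from $A$ to $[H]$ and $R_2$ from $[H]$ to $B$. Let $rk^*_S(a)$ be the number of elements of $S$ above $a$. Lemma 3 applies to $rk^*_S$ as well, by replacing $S$ with $-S$.

(Deterministic case) Using Lemma 3(a), put
$$R_1(a,i)\iff r(i+1)>rk_A(a),\qquad R_2(i,b)\iff r'(H-i)>rk^*_B(b).$$
The ruler $r$ rises from 0 to at least $|A|$, by at most one at each step. So a least $i$ with $R_1(a,i)$ exists, and it satisfies $r(i+1)=rk_A(a)+1$. This $i$ is nondecreasing in $a$, and the equation shows that it differs for different $a$. Thus $R_1$ is a bridge.

We have $1\le r'(H-i)\le|B|$. So the least $b\in B$ with $R_2(i,b)$ is the $r'(H-i)$-th largest element of $B$, which strictly increases with $i$.

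(Randomized case) Using Lemma 3(b), put
$$R_1(a,i)\iff r(H-1-i)\le rk^*_A(a),\qquad R_2(i,b)\iff r'(i)\le rk_B(b).$$
Let $j$ be the largest element of $[H]$ with $r(j)\le rk^*_A(a)$. It exists because $r(0)=0$. Then $r(j+1)>rk^*_A(a)$, by maximality or because $r(H)\ge|A|$. Hence $r(j)=rk^*_A(a)$. It follows that $j$ strictly decreases with $a$, so $R_1$ is a bridge.

Finally, $r'(i)<r'(H)\le|B|$. So the least $b\in B$ with $R_2(i,b)$ has rank $r'(i)$, which strictly increases with $i$. $\Box$

Lemmas 1 and 4 give the main result.

**Theorem 1 (Exchange of objectives).** *Let $\Pi$ be an $n$-program, $O=(Q,W)$ an objective over other atoms, $\varepsilon=1/q$, and $K$ a given integer with*
$$(1+\varepsilon)D(\Pi)\le K\le D(O).$$
*In time polynomial in $|\Pi|$, $|O|$ and $q$, one can compute an $n$-program that simulates $\Pi$ and whose weak constraints are exactly $W$. The algorithm is deterministic for $n\ge2$. For $n=1$, it is randomized, with exponentially small error probability.*

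A program with $m$ weak constraints has at most $2^m$ costs. Taking $\varepsilon=1$ and $K=2^{m+1}$ gives the following.

**Corollary 1.1 (Weight compression).** *Every $n$-program with $m$ weak constraints can be rewritten in polynomial time (randomized if $n=1$) into an $n$-program that simulates it and has one level and the weights $1,2,4,\dots,2^m$.*

*Repeated weights.* If weights may be used several times, an elementary construction avoids randomness for $n=1$. It is less exact than Theorem 1, but it suffices for a classification.

Let $A$ be a finite nonempty set of integers, and let $A-A$ be its set of differences. A sequence $y_1,\dots,y_t$ in $A-A$ is *steep* if $y_i>y_1+\dots+y_{i-1}$ for all $i$; in particular, $y_1>0$. Let $d_1,\dots,d_g$ be the steep sequence obtained by always taking the least possible next element, for as long as there is one. Put $g(A)=g$.

By induction, every steep sequence has length at most $g$ and satisfies $y_i\ge d_i$. Hence the condition "$t\le g$ and $y\ge d_t$" is certified by a steep sequence with $y_t\le y$. It therefore has a $\Sigma_1$-description whenever $A$ has one.

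**Lemma 5 (Bridges from differences).** *Given a $\Sigma_1$-description of $A$ and $k\geq 1$ in unary, $\Sigma_1$-descriptions of the following bridges can be computed in deterministic polynomial time:*

*(a) from $A$ to $[2^k]$, if $k\ge g(A)$;*

*(b) from $[2^k]$ to the subset sums of $2k$ copies of a given list of integers, if $A$ is the set of subset sums of that list and $k\le g(A)$.*

*Moreover, $|A|\le2^{g(A)}$.*

*Proof.* Number bit positions from 1.

(a) Let $j$ have its ones at positions $t_1>\dots>t_p$. Say that $j$ *reaches* $a\in A$ if all $t_i\le g$ and there are $x_0,\dots,x_p\in A$ such that $x_p\ge a$ and $x_{i-1}-x_i\ge d_{t_i}$ for all $i$. This is a $\Sigma_1$ condition. The number 0 reaches every $a$, and only numbers below $2^g$ reach anything.

Suppose that $j$ reaches $a$, and let $a'<a$ be in $A$. Let $t$ be the position of the lowest zero of $j$, and let $x$ be the point before the last $t-1$ steps. Then $x-a'>d_1+\dots+d_{t-1}$. Hence $t\le g$ and $x-a'\ge d_t$. Replacing those steps by one step from $x$ to $a'$ shows that $j+1$ reaches $a'$.

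Thus the largest number that reaches $a$ strictly decreases with $a$. This gives $|A|\le2^g$, and shows that "$2^k-1-i$ reaches $a$" is a bridge.

(b) Let $T$ be the sum of the list, so that $A=T-A$. The subset sums of two copies form the set $T+(A-A)$, and $0\in A-A$. Let $R(j,b)$ say that, for some steep sequence $y_1,\dots,y_k$, the number $b$ equals $kT$ plus the sum of the $y_t$ over the positions $t$ of the ones of $j$. Every such $b$ is a subset sum of $2k$ copies. The least one arises from $y_t=d_t$, and it strictly increases with $j$ because $d_1,\dots,d_k$ is steep. $\Box$

Let $\ell(\pi)\ge1$ be the bit length of the sum of the absolute folded weights of $\pi$. It is polynomial in $|\pi|$.

**Theorem 2 (Exchange with repetition).** *For every $n\ge1$, given $\pi$ and $k\ge1$ in unary, the following simulations by $n$-programs can be computed in deterministic polynomial time:*

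*(i) of any $n$-program with profile $\pi$ by one with profile $\beta_k$, if $D(2\ell(\pi)\cdot\pi)\le2^k$;*

*(ii) of any $n$-program with profile $\beta_k$ by one with profile $2k\cdot\pi$, if $D(\pi)\ge2^k$.*

*Proof.* (i) Let $A=Val(O_\pi)$ and $g=g(A)$. Since $d_t\ge2^{t-1}$, we have $g\le\ell(\pi)$. By Lemma 5(b), the folded weights of $2g\cdot\pi$ have at least $2^g$ subset sums. Different sums come from different costs, so $2^g\le D(2\ell(\pi)\cdot\pi)\le2^k$. Apply Lemmas 5(a) and 1.

(ii) Fold the levels with a base $Z$ large enough for $2k\cdot\pi$, and let $A$ be the resulting set of subset sums of $\pi$. Then $2^k\le|A|\le2^{g(A)}$. Apply Lemmas 5(b) and 1. $\Box$

## 5 Complexity issues

We now turn to brave reasoning for $n$-programs, where the queried atom $a$ belongs to $at(P_1)$. A *call* is a query to a $\Sigma^P_n$ oracle. We start from the binary profile, for which the argument is that of Krentel (1988; 1992).

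**Lemma 6 (Binary profile).** *(i) Brave reasoning for $n$-programs with profile $\beta_k$ is decidable in polynomial time with $k+1$ calls.*

*(ii) Fix a polynomial-time machine with a $\Sigma^P_n$ oracle. Given an input $x$ and a bound $k$, in unary, on its number of calls on $x$, one can compute in polynomial time an $n$-program with profile $\beta_k$ and an atom $a$ such that $a$ belongs to an optimal quantified answer set if and only if the machine accepts $x$.*

*Proof.* (i) Binary search with $k$ calls finds the least value of a quantified answer set, if one exists. One more call asks for a quantified answer set that has this value and contains $a$.

(ii) We may assume that the machine is clocked and makes exactly $k$ calls, whatever the answers. Encode the answers by $z\in\{0,1\}^k$, with 1 for "no". Call $z$ *sound* if every query that it answers with "yes" belongs to the oracle.

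The true answers form the lexicographically least sound string. Indeed, at the first difference, a smaller string answers "yes" to a query whose true answer is "no".

Soundness has a $\Sigma_n$-description $\exists\mathbf u_1\forall\mathbf u_2\cdots\varphi$. Let $P_1$ choose $z$ and $\mathbf u_1$, and derive $a$ when the run with answers $z$ accepts. Let $P_i=ch(\mathbf u_i)$ for $i\ge2$, and let $C$ evaluate and enforce $\varphi$. Use the weak constraints $\leftarrow_wz_i\ [2^{k-i}@1,i]$. The optimal quantified answer sets then carry the true answers. $\Box$

**Theorem 3 (Upper bound).** *Given an $n$-program $\Pi$ and a number $k$ in unary with $D(\Pi)\le2^k$, brave reasoning is decidable in polynomial time with $k+2$ calls. In particular, $m+2$ calls suffice for $m$ weak constraints. The algorithm is deterministic for $n\ge2$ and randomized, with exponentially small error probability, for $n=1$.*

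*Proof.* Apply Theorem 1 with $O=O_{\beta_{k+1}}$, $K=2^{k+1}$ and $\varepsilon=1$. Then apply Lemma 6(i). $\Box$

**Theorem 4 (Lower bound).** *Fix a polynomial-time machine with a $\Sigma^P_n$ oracle. Let $x$ be an input on which it makes at most $k$ calls, and let $O=(Q,W)$ be any objective with $D(O)\ge2^{k+1}$. From $x$, $k$ and $O$, one can compute in polynomial time an $n$-program with weak constraints exactly $W$, and an atom that belongs to an optimal quantified answer set if and only if the machine accepts $x$. The reduction is deterministic for $n\ge2$ and randomized, with exponentially small error probability, for $n=1$.*

*Proof.* The program of Lemma 6(ii) has at most $2^k$ costs. Rename its atoms apart from $O$, and apply Theorem 1 with $K=2^{k+1}$ and $\varepsilon=1$. $\Box$

The two bounds meet on classes of profiles. Let $f:\mathbb N\to\mathbb N$ be nondecreasing, unbounded and computable in time polynomial in $N$, with $f(N^2)\ge2f(N)$ for all large $N$. Let $\mathcal Q_n(f)$ be the class of languages decidable in polynomial time with $O(f(N^c))$ calls on inputs of length $N$, for some constant $c$. Thus $f(N)=\lfloor\log N\rfloor$ gives $\Theta^P_{n+1}$, and $f(N)=N$ gives $\Delta^P_{n+1}$.

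**Definition 4 (Growth).** A polynomial-time decidable class $\Omega$ of profiles has *constructible growth $f$* if:

1. $\log D(\pi)=O(f(|\pi|^c))$ for all $\pi\in\Omega$ and some constant $c$;
2. for all large $N$, a profile $\pi\in\Omega$ with $\log D(\pi)\ge f(N)$ can be computed in time polynomial in $N$.

The class is *closed under repetition* if $\pi\in\Omega$ implies $t\cdot\pi\in\Omega$ for all $t\ge1$.

**Theorem 5 (Completeness results).** *Let $\Omega$ have constructible growth $f$. If $n\ge2$, or if $\Omega$ is closed under repetition, then brave reasoning for $n$-programs with a profile in $\Omega$ is $\mathcal Q_n(f)$-complete under polynomial-time many-one reductions. In the remaining case, the same holds with bounded-error randomization in the algorithm and in the reductions.*

*Proof.* (Membership) Condition 1 provides the bound $k$ required by Theorem 3. If $\Omega$ is closed under repetition, apply Condition 1 to $2\ell(\pi)\cdot\pi$, which has polynomial size. Then use Theorem 2(i) and Lemma 6(i) instead.

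(Hardness) Suppose that a machine makes at most $k=c'f(N^c)$ calls. Squaring the argument of $f$ at least doubles its value, so $f(N')\ge k+1$ for some $N'$ polynomial in $N$. Condition 2 yields $\pi\in\Omega$ with $D(\pi)\ge2^{k+1}$. Apply Theorem 4 to $O_\pi$. If $\Omega$ is closed under repetition, use Lemma 6(ii) and Theorem 2(ii) instead. $\Box$

The examples of Section 3 now give the following.

- With a fixed number of different pairs $w@l$, of any magnitude, the problem is $\Theta^P_{n+1}$-complete for all $n\ge1$.
- With $m$ unit weights on at most $(\log m)^{c-1}$ levels, where $c\ge2$ is an integer, it is complete for polynomial time with $O(\log^cN)$ calls, for all $n\ge1$.
- With harmonic weights, it is $\Delta^P_{n+1}$-complete for $n\ge2$, since there are at least $N$ primes up to $N^2$ for $N\geq 2$.

In the deterministic cases of Theorem 5, the $\Theta^P_{n+1}$ bound of Mazzotta et al. extends to $\Omega$ *if and only if* $\mathcal Q_n(f)\subseteq\Theta^P_{n+1}$. For superlogarithmic $f$, this inclusion would be a collapse of the bounded-query hierarchy. We do not claim that it would collapse PH. The next result, in contrast, assumes only that PH is infinite.

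We recall the Boolean hierarchy over $\Sigma^P_n$. A language is in $BH_t$ if there are $\Sigma^P_n$ languages $L_1\subseteq\dots\subseteq L_t$ such that $x$ belongs to it exactly when the least $i$ with $x\in L_i$ exists and has the parity of $t$. We use three standard facts, which relativize from NP to $\Sigma^P_n$:

- $BH_t$ and its complement class are contained in $BH_{t+1}$.
- Languages decidable in polynomial time with a constant number $k$ of calls are in $BH_{2^k}$ (Beigel 1991).
- If some $BH_t$ with $t\geq1$ is closed under complement, then PH collapses (Kadin 1988).

**Theorem 6 (Optimality).** *Let $n\ge1$, and let $\pi$ be a fixed profile with $D=D(\pi)$. Brave reasoning for $n$-programs with profile $\pi$ is $BH_{2D-1}$-complete. Hence, unless PH collapses:*

*(i) every deterministic polynomial-time algorithm for it needs at least $\lceil\log D\rceil+1$ calls in the worst case;*

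*(ii) if $\pi'$ is a fixed profile with $D(\pi')<D$, no deterministic polynomial-time rewriting simulates all $n$-programs with profile $\pi$ by $n$-programs with profile $\pi'$.*

*Proof.* Let $c_1<\dots<c_D$ be the values of $O_\pi$.

(Membership) Let $X_i$ contain the instances that have a quantified answer set of value at most $c_i$. Let $Y_i$ contain those that have a quantified answer set whose value is below $c_i$, or which has value $c_i$ and contains $a$. Then $Y_1\subseteq X_1\subseteq Y_2\subseteq\dots\subseteq Y_D$ is a chain of $2D-1$ languages in $\Sigma^P_n$. An instance is positive exactly when the first of them that contains it is some $Y_i$.

(Hardness) Given a chain $L_1\subseteq\dots\subseteq L_{2D-1}$ and an input $x$, let $P_1$ choose an index $i$. Let the quantifiers and $C$ verify $x\in L_i$, as in Lemma 6. Let $P_1$ derive $a$ when $i$ is odd, and derive the bodies of a set of weak constraints of total value $c_{\lceil i/2\rceil}$. Then $a$ is in an optimal quantified answer set exactly when the least admissible $i$ exists and is odd.

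For (i), an algorithm with $k$ calls also decides the complement. If $2^k\le2D-1$, then $BH_{2D-1}$ is closed under complement. So $2^k\ge2D$ unless PH collapses. For (ii), such a rewriting gives $BH_{2D-1}\subseteq BH_{2D-3}$, so $BH_{2D-3}$ is closed under complement. $\Box$

Two features of Theorem 1 remain to be explained: the slack $\varepsilon$, and the randomness for $n=1$. The following result shows that both are hard to remove from Lemma 4. It concerns bridges, and does not exclude rewritings of a different kind.

**Proposition 1 (Limits of bridges).** *(i) If, for some fixed $k$, a $\Sigma_k$-description of a bridge can be computed in deterministic polynomial time whenever $|A|\le K\le|B|$, then PH collapses.*

*(ii) If the $\Sigma_1$-description in Lemma 4 can be computed in deterministic polynomial time for $\varepsilon=1/4$, then $MA=NP$, and hence $NEXP\not\subseteq P/poly$.*

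*Proof.* Let $\psi$ be a circuit with $m$ inputs that rejects exactly $z$ of them. Put
$$A=\{x\mid\psi(x)=0\}\cup\{2^m\}\cup\{2^m+1+x\mid\psi(x)=1\}.$$
Then $|A|=2^m+1$ and $rk_A(2^m)=z$. Every bridge from $A$ to $[K]$ therefore satisfies
$$z\le\rho(2^m)\le z+K-|A| .$$
The condition $\rho(2^m)\le t$ has the same quantifier complexity as the bridge.

(i) With $K=|A|$, this condition decides $z\le t$. Thus $PP\subseteq\Sigma^P_k$, and PH collapses because $PH\subseteq P^{PP}$ (Toda 1991).

(ii) With $K=\lceil5|A|/4\rceil$ and $m$ large, we have $K-|A|<2^m/3$. The NP condition $\rho(2^m)<\frac23 2^m$ then holds when $\psi$ accepts at least two thirds of its inputs, and fails when it accepts at most one third. Hence $MA=NP$. If $NEXP\subseteq P/poly$, then $NEXP=MA$ (Impagliazzo et al. 2002), which would contradict the nondeterministic time hierarchy theorem. $\Box$

## 6 Related Work

The distinction between small and large costs goes back to Krentel (1988; 1992), who measures an optimization problem by the number of bits in its optimum. Buccafurri et al. (2000) established the corresponding $\Theta$ and $\Delta$ results for ASP, and Mazzotta et al. (2024) lifted them to ASP(Q). Cuteri et al. (2026) proved that brave reasoning is $\Delta^P_3$-complete for both existential prefixes with two quantifiers, with local weak constraints allowed. In these hardness proofs, the reduction chooses the weights. In Theorem 4, the objective is given and the reduction must work with it. We are not aware of an earlier classification of this kind, even for ordinary ASP.

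Frank and Tardos (1987) replace $m$ weights, in polynomial time, by weights of $O(m^3)$ bits that order all subsets in the same way. By the lower bound of Håstad (1994) for threshold gates, such a replacement sometimes needs $\Omega(m\log m)$ bits. Corollary 1.1 reaches $m+1$ bits because it also adds rules. Some MaxSAT algorithms skip unattainable costs by solving subset sum problems (Ansótegui et al. 2010). Theorem 3 has a similar aim, but does not compute the attainable costs.

Approximate ranks that remain consistent with the order are an older idea. Goldberg and Zwick (1995) computed consistent approximate prefix sums in parallel. Closest to Lemma 3, Jeřábek (2009) showed within bounded arithmetic that NP sets have approximate increasing enumerations, computable with an NP oracle from suitable hash functions. The contribution of Lemmas 3 and 4 is the low quantifier complexity: one block with randomness, or two blocks without it. This is what allows the rewriting to keep the quantifier prefix.

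## 7 Conclusion

We studied propositional ASP(Q) programs with global weak constraints, and showed that the number of costs of an objective determines its power. Given a separating bound, objectives can be exchanged up to a factor $1+\varepsilon$ in that number. Its logarithm gives the number of oracle calls up to an additive constant. These results are deterministic from two quantifiers on, and randomized for one quantifier.

Two questions remain. The first is whether Theorem 5 holds without randomness for $n=1$ and classes not closed under repetition. Proposition 1 does not rule this out, since subset sums have more structure than arbitrary sets of values. The second is whether a similar invariant exists for partial preference orders, such as Pareto dominance or subset minimality.
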